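# Significance analysis and sphere packing: random vectors cluster least at high thresholds and critical density

Claude

*Autonomous unpublished manuscript*

**Abstract.** How weak can the best cluster in a data set be? We study the cluster score of Łuksza, Lässig and Berg, with threshold $\mu$, for $N$ vectors of length $\sqrt M$ in $M$ dimensions. Suppose that $\mu$ grows faster than every power of $\log M$, that $\mu^2/M$ stays away from $1$, and that $N$ lies below the critical value $(1-\mu^2/M)^{-M/2}$ by a factor of at most $\exp(\mu^{o(1)})$. We prove that every configuration contains a cluster of score at least $(1-o(1))(M-\mu^2)\mu^{-1}\log\mu$, and that independent uniform vectors attain this bound. Random data therefore minimize the maximal cluster score, including the leading constant. The argument also gives the sharp correction to the volume bound for average-radius multiple packings with lists of size $k=M^{1-o(1)}\le M/\log^2M$. For ordinary $k$-fold sphere packings, with $k$ large and fixed, we improve the exponent in Few's density bound by the factor $\pi^2/4$.

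---

A cluster is significant only if it scores higher than the clusters of structureless data. Łuksza, Lässig and Berg [1] turned this comparison into statistical mechanics. They weight each configuration of data vectors by $e^{\beta S_{\max}}$, where $S_{\max}$ is the score of its best cluster, and obtain $p$-values from a replica calculation at $\beta>0$. They leave open the case $\beta<0$, and point out that the limit $\beta\to-\infty$ is tied to high-dimensional sphere packing. That limit asks which clusters occur in *every* configuration, and hence are insignificant under every null model.

In geometry this is the problem of multiple packing. Measure the tightness of $k$ points by how far their total squared distance to their centroid falls below the value suggested by a volume count. For fixed $k$ and in natural units, the bound of Blachman and Few [2,3] guarantees a gain of $1$ in every configuration. Random constructions keep the gain down to about $\log k$ [4–6]. Blinovsky and Litsyn [7] improved the first bound at low rates, in a form that was evaluated numerically; see [5] for an account. As for ordinary packings, the question is whether a designed configuration can beat a random one.

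Our main result is that it cannot, to leading order, for high thresholds near the critical density. The relevant clusters then have nearly as many members as the space has dimensions.

The logarithm has a simple origin. In random data, the nearest new point to the centroid of $j$ points lies at the volume-count distance, and adding it gains $1/(j+1)$. (Greedy growth of this kind is familiar from submatrix problems [8].) A designed configuration could try to leave holes at these centroids. We show that such holes can be avoided unless some region is overfull, and an overfull region already contains a good cluster. Turning upper bounds on density into lower bounds in this way is in the spirit of Kelley and Meka [9]. Our tool is a correlation inequality related to that of Chakrabarti and Regev [10], but valid for singular measures.

***Configurations and scoring.*** Let $x_1,\dots,x_N\in\mathbb R^M$ have length $\sqrt M$; repetitions are allowed. Following [1], put

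$$S_{\max}=\max_{|z|^2=M}\ \sum_{i=1}^N\max\Big(\frac{x_i\cdot z}{\sqrt M}-\mu,\,0\Big).$$

Define

$$N_c=\Big(1-\frac{\mu^2}M\Big)^{-M/2},\qquad S_*=\frac{M-\mu^2}{\mu}\,\log\mu .$$

Up to a polynomial factor, $N_c$ is the number of random vectors at which a cluster in a fixed direction acquires its first member.

**Theorem 1.** *Let $M\to\infty$ with $\log\mu/\log\log M\to\infty$ and $\limsup\mu^2/M<1$. Let $N=N_ce^{-\Delta}$ with $0\le\Delta\le\mu^{o(1)}$.*

*(a) Every configuration has $S_{\max}\ge(1-o(1))S_*$.*

*(b) Independent uniform vectors have $S_{\max}\le(1+o(1))S_*$ with probability at least $1-Me^{-M/2}$.*

Thus a score $(1-\varepsilon)S_*$ has $p$-value exactly one for large $M$, under every null model for vectors of this length, however dependent. A score $(1+\varepsilon)S_*$ has an exponentially small $p$-value under the uniform model. For that model it also follows that $\beta^{-1}\log\mathbb E\,e^{\beta S_{\max}}\sim S_*$ for every fixed $\beta<0$.

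***Clusters of a fixed size.*** From now on the points lie in the unit ball of $\mathbb R^M$. For a set $C$ of $k$ of them, with centroid $\bar x$, let

$$W(C)=\sum_{i\in C}|x_i-\bar x|^2=\frac1k\sum_{\{i,l\}\subset C}|x_i-x_l|^2. \tag{1}$$

Put

$$T=\log N,\qquad v=N^{-2/M},\qquad g_k=k-\frac1v\min_{|C|=k}W(C).$$

A ball of squared radius $v$ has the volume available to one point, and $g_k$ is the gain described above.

**Theorem 2.** *Let $M\to\infty$ with $T=O(M)$ and $\log T/\log\log M\to\infty$.*

*(a) If $\log^2M\le M/k\le T^{o(1)}$, every configuration in the unit ball has $g_k\ge(1-o(1))\log T$.*

*(b) With probability at least $1-Me^{-M/2}$, independent uniform unit vectors have $g_k\le\log T+O(1)$ for all $k\le N$.*

*Proof of Theorem 1 from Theorem 2.* Rescale to unit vectors and put $\gamma=\mu/\sqrt M$. The best center for $C$ points along $\sum_Cx_i$, whose squared length is $k(k-W(C))$. Hence

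$$\frac{S_{\max}}{\sqrt M}=\max_k\Big[\sqrt{k^2\gamma^2+kH_k}-k\gamma\Big],\qquad H_k=vg_k-k(v-1+\gamma^2).$$

Here $v=(1-\gamma^2)e^{2\Delta/M}$ and $\log T=2\log\mu+O(1)$. The bracket is at most $H_k/2\gamma\le vg_k/2\gamma$, which gives (b).

For (a), take $k=\lfloor M/(\Delta+\log^2M)\rfloor$. Then $H_k\ge(1-o(1))(1-\gamma^2)\log T$. The bracket increases with $H_k$, and $k\gamma^2=\mu^{2-o(1)}\gg\log T$. Expanding the square root gives (a). ∎

We write $I(t)=-\log(1-t^2)$. Let $\omega(t)$ be the normalized measure of a cap $\{u:u\cdot e\ge t\}$ on the unit sphere of $\mathbb R^M$ or $\mathbb R^{M+1}$. Comparing a cap with its base gives the standard bound

$$\omega(t)\ge M^{-1}e^{-MI(t)/2}\qquad(0\le t<1,\ M\ge8). \tag{2}$$

***Clusters in random vectors.*** Part (b) of Theorem 2 is a first-moment estimate like those in [4,5], made uniform in $k$. Put $M'=M-3$. A coordinate $Y$ of a uniform unit vector has density at most $\sqrt{M/2\pi}\,e^{-M'I(s)/2}$. Since $I''\ge2$,

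$$\mathbb E\exp\big[\tfrac12M'I'(t)(Y-t)\big]\le2e^{-M'I(t)/2}.$$

So for a fixed unit vector $z$, a fixed $k$-set $C$ and $0\le t<1$,

$$\mathbb P\Big(\sum_Cx_i\cdot z\ge kt\Big)\le2^ke^{-kM'I(t)/2}.$$

Define $t_k>0$ by $e^{-M'I(t_k)/2}=\frac{k}{4eN}(eT)^{-M/2k}$. Call $C$ bad if $|\bar x|\sqrt{1-1/T}\ge t_k$. If $C$ is bad, then by (2) an independent uniform $z$ satisfies $\sum_Cx_i\cdot z\ge kt_k$ with probability at least $T^{-M/2}/M$. The probability that some $k$-set is bad is therefore at most

$$(eN/k)^k\,MT^{M/2}\,2^ke^{-kM'I(t_k)/2}=M2^{-k}e^{-M/2}.$$

The sum over $k$ is at most $Me^{-M/2}$.

Suppose no set is bad. We have $1-t_k^2=ve^{-\delta_k}$, where

$$k\delta_k=\frac{2k}{M'}\log\frac{k_0}k+\frac M{M'}\log(eT),\qquad k_0=4e^{1+3T/M}=O(1).$$

Hence $|\bar x|^2\le(1-v+v\delta_k)(1+2/T)$. Using $W(C)=k(1-|\bar x|^2)$ and $1-v\le2T/M$, we get

$$g_k\le(1+2/T)\,k\delta_k+\frac{4k}{vM}.$$

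Since $v$ is bounded below, the term containing $\log(k_0/k)$ outweighs the last term once $k$ exceeds a constant. This proves Theorem 2(b). ∎

***Clusters in arbitrary configurations.*** We now prove Theorem 2(a). Its hypotheses imply $\log M=T^{o(1)}$.

Call a subfamily $P$ of the points a *$(b,d)$-pool* if it lies in a ball of squared radius $ve^b$ and $|P|\ge e^{Mb/2-d}$. The whole configuration is a $(2T/M,0)$-pool.

Points in a ball of radius $r$ can be *lifted*, by adding one coordinate, to the sphere of radius $r$ in $\mathbb R^{M+1}$. We denote the resulting unit vectors by $u$. Projecting back shows two things:

- $|x-x'|^2\le2r^2(1-u\cdot u')$.
- The points whose lifts lie in a cap of height $t\ge0$ lie in a ball of squared radius $r^2e^{-I(t)}$.

Choosing the cap at random and using (2), we can *shrink* a ball from squared radius $ve^b$ to $ve^{b'}$ and keep at least a fraction $M^{-1}e^{-M(b-b')/2}$ of its points.

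If some ball of squared radius $ve^{-2(\log T)/k}$ contains $k$ points, then $g_k\ge\log T$ and we are done. Otherwise, shrinking shows that for all $b\ge0$,

$$\text{a ball of squared radius }ve^b\text{ contains at most }e^{Mb/2+T^{o(1)}}\text{ points.} \tag{3}$$

The error term here is $\log(kM)+(M/k)\log T$. We assume (3) for the rest of the proof.

Fix $\zeta\in(0,1/4)$ and an integer $J\ge10$, and consider

$$T^\zeta/M\le b\le T^{-\zeta}. \tag{4}$$

Implied constants may depend on $\zeta$ and $J$. All estimates are uniform in $b$ and in the configuration.

**Proposition.** *Let $P$ be a $(b,d)$-pool with $b$ as in (4) and $d\le4\log^2M$. There are a set $C\subset P$ with $|C|=O(1/b)$ and a $(b',d+3\log M)$-pool $P'\subset P\setminus C$ with $b'=(1+o(1))b/J$, such that*

$$\sum_{x\in C}|x-x'|^2\le v\,\big(2|C|-\log J+C_0\big)\qquad\text{for all }x'\in P'. \tag{5}$$

*The constant $C_0$ is absolute.*

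*Proof of Theorem 2(a) from the Proposition.* Shrink the configuration to a pool with $b=T^{1-2\zeta}/M$. Apply the Proposition repeatedly, until $b<T^\zeta/M$. The number of stages is

$$q=(1-3\zeta+o(1))\frac{\log T}{\log J}\le\log M,$$

so $d$ stays below $4\log^2M$. The stages produce disjoint sets of sizes $m_s=O(1/b_s)$, with $\sum m_s=O(MT^{-\zeta})=o(k)$.

Shrink the last pool to $b_*=12\log^2M/M$. It still has at least $k$ points. Take $k_*=k-\sum m_s$ of them to complete a $k$-set $C$.

Let $k_s=(1-o(1))k$ be the number of points chosen after stage $s$. Any $m$ points in a ball of radius $r$ have total squared pairwise distance at most $m^2r^2$. So (1) and (5) give

$$\frac{kW(C)}v\le\sum_sm_s^2e^{b_s}+\sum_sk_s(2m_s-\log J+C_0)+k_*^2e^{b_*}.$$

We have $\sum m_s^2+2\sum m_sk_s+k_*^2=k^2$. The exponential factors add only $O(k)$, because $m_sb_s=O(1)$ and $kb_*\le12$. Hence

$$g_k\ge(1-o(1))\,q\,(\log J-C_0)-O(1).$$

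Let $M\to\infty$, then $J\to\infty$ and $\zeta\to0$. ∎

***Flat measures.*** The Proposition rests on the correlation inequality proved in this section. Put

$$n=M+1,\qquad B=bn,\qquad D=BT^{-\zeta/4}.$$

By (4), $D$ exceeds every power of $\log n$, and $B=o(n)$. The density of $\mathcal N(y,\sigma^2\mathrm{Id})$ relative to the standard Gaussian on $\mathbb R^n$ is

$$L_{y,\sigma}(x)=\sigma^{-n}\exp\Big(\frac{|x|^2}2-\frac{|x-y|^2}{2\sigma^2}\Big).$$

Call it a *small tilt* if $|y|^2\le D$ and $|\sigma^2-1|\le\sqrt{D/n}$. Call a positive measure $\nu$ of mass $|\nu|\le1$ *flat* if

$$\int\min(L,e^D)\,d\nu\le3\qquad\text{for every small tilt }L.$$

Restrictions of flat measures are flat. Apply Markov's inequality to $L_{te,1}$ and to $L_{0,\sigma}$ with $\sigma^2=1\pm\sqrt{D/n}$. For unit vectors $e$ and $0\le t\le\sqrt D$, this gives

$$\nu(|x\cdot e|\ge t)\le6e^{-t^2/2},\qquad\nu\big(\big||x|^2-n\big|>\sqrt{Dn}\big)\le6e^{-D/5}. \tag{6}$$

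We use Mehler's formula [11]. The kernel $G_\rho(x,a)=L_{\rho a,\sqrt{1-\rho^2}}(x)$ satisfies

$$G_\rho(x,a)=(1-\rho^2)^{-n/2}\exp\frac{2\rho\,x\cdot a-\rho^2(|x|^2+|a|^2)}{2(1-\rho^2)}=\sum_{l\ge0}\rho^l\,\mathsf H_l(x)\cdot\mathsf H_l(a).$$

Here $\mathsf H_l$ is the vector of orthonormal Hermite polynomials of total degree $l$.

**Lemma 1.** *Let $\nu,\nu'$ be flat measures on $\{|x|^2\le2n\}$ such that $\int x\,d\nu$ and $\int x\,d\nu'$ are orthogonal. For $0\le\rho\le2b$,*

$$\iint\min(G_\rho,e^D)\,d\nu\,d\nu'\ge|\nu||\nu'|-o(b).$$

*Proof.* Since $1/n=o(b)$, we may assume that both masses are at least $1/n$. Put

$$R=\sqrt{D/n}\,/\log^3n=\sqrt b\;T^{-\zeta/8+o(1)},\qquad K=\lfloor D/\log^2n\rfloor .$$

Then $2b\le R$. Let $G^K$ be the part of Mehler's series with $l\le K$.

*Step 1: truncation.* For complex $|z|\le1/2$ and $|x|^2,|a|^2\le2n$, the closed formula gives

$$|G_z(x,a)|\le\exp\big(4|z|^2n+\tfrac43|z||x\cdot a|\big).$$

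Fix such an $a$ and $0\le r\le R$. Where $|x\cdot a|\le|a|\sqrt D$, we have $G_r\le e^D$. There, Cauchy's estimate on $|z|=2R$ gives

$$|G_r-G_r^K|\le2^{-K}e^{5D/\log^3n}.$$

The remaining $x$ have mass at most $6e^{-D/2}$ by (6). For them, Cauchy's estimate on $|z|=1/n$ gives $|G_r^K|=O(n^K)=O(e^{D/\log n})$. Therefore

$$\int G_r^K(x,a)\,d\nu(x)\le\int\min\big(G_r(x,a),e^D\big)\,d\nu(x)+n^{-2}. \tag{7}$$

Write $\hat\nu_l=\int\mathsf H_l\,d\nu$. The function $G_R(\cdot,a)$ is a small tilt, so integrating (7) against $\nu$ gives

$$\sum_{l\le K}R^l|\hat\nu_l|^2\le4. \tag{8}$$

The same holds for $\nu'$.

By (7), it suffices to bound $\sum_{l\le K}\rho^l\,\hat\nu_l\cdot\hat\nu'_l$ from below. The term $l=0$ is $|\nu||\nu'|$, and the term $l=1$ vanishes. By (8), Cauchy–Schwarz and (4), the terms $l\ge3$ have total absolute value at most

$$4(\rho/R)^3\le b\,T^{-\zeta/8+o(1)}.$$

*Step 2: the second moments.* The term $l=2$ is $\frac12\rho^2\operatorname{Tr}(QQ')$, where $Q=\int(xx^{\mathsf T}-\mathrm{Id})\,d\nu$ and $Q'$ is defined likewise. By (8), $\|Q\|\le3/R$ in Hilbert–Schmidt norm. This alone is too weak, but the positive part $Q_+$ is much smaller.

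Let $q$ be even, with $4\log n\le q\le K$. By (6), every unit vector $e$ satisfies

$$\int|x\cdot e|^q\,d\nu\le6\,q!!+6e^{-D/2}(2n)^{q/2}\le n\,(q-1)!!.$$

Average over the unit vectors of a $p$-dimensional subspace, with orthogonal projection $\Pi$, and compare with a standard Gaussian vector. This gives

$$\int|\Pi x|^q\,d\nu\le n\,p(p+2)\cdots(p+q-2)\le n(p+q)^{q/2}.$$

By Hölder's inequality and $|\nu|\ge1/n$,

$$\operatorname{Tr}(\Pi Q)\le|\nu|\big[n^{4/q}(p+q)-p\big]\le3q+\frac{8p\log n}q .$$

Choose $q$ of order $\min(\sqrt p\,\log n,K)$. The $p$-th largest eigenvalue of $Q$ is then at most $O(\log n)(p^{-1/2}+K^{-1})$. Summing squares,

$$\|Q_+\|\le T^{o(1)}(1+\sqrt n/D)\le b^{-1/2}\,T^{-\zeta/4+o(1)}.$$

The last step uses $\sqrt b\le T^{-\zeta/2}$ and $\sqrt B/D\le T^{-\zeta/4}$.

*Step 3: the signs.* Negative contributions to $\operatorname{Tr}(QQ')$ come only from pairing a positive part with a negative part. Hence

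$$\rho^2\operatorname{Tr}(QQ')\ge-\rho^2\big(\|Q_+\|\|Q'\|+\|Q\|\|Q'_+\|\big)\ge-b\,T^{-\zeta/8+o(1)}.\qquad∎$$

The next lemma finds a point of one flat measure toward which several others can be tilted at little cost.

**Lemma 2.** *Let $\nu_0,\dots,\nu_q$ be flat measures on $\{|x|^2\le2n\}$, with $q\le J$ and $|\nu_0|\ge1/2$. Let $\rho_1,\dots,\rho_q\in[0,2b]$, and let $V$ be a subspace of dimension at most $J$. For all $a$ in a set of positive $\nu_0$-measure there is $a'\perp V$ with $|a'|\le|a|$ and $|a-a'|=O(1)$, such that*

$$\int\min\big(G_{\rho_l}(x,a'),e^D\big)\,d\nu_l(x)\ge|\nu_l|-b\qquad(1\le l\le q).$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the span of $V$ and the vectors $\int x\,d\nu_l$, $l\ge1$. Put $a'=\Pi a$. By (6), for a suitable constant $C_J$, the set $\{|a-\Pi a|\le C_J\}$ has $\nu_0$-mass at least $1/4$.

Suppose almost every $a$ in this set fails. Then a single index $l$ fails throughout a restriction $\nu'$ of $\nu_0$ of mass at least $1/4J$. For every small tilt and every such $a$,

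$$L_{y,\sigma}(\Pi a)\le L_{\Pi y,\sigma}(\Pi a)\le2L_{\Pi y,\sigma}(a).$$

So the image of $\nu'/2$ under $\Pi$ is flat. Its mean is orthogonal to that of $\nu_l$. For this pair, the double integral in Lemma 1 falls short of the product of the masses by at least $b/8J$. This contradicts Lemma 1. ∎

***Growing a cluster.*** We now prove the Proposition.

*Step 1: spreading the pool.* Lift $P$ to unit vectors in $\mathbb R^n$, and put $\Theta=e^{Mb/2}$. By (2) and (3), there is $\Lambda=\exp(T^{o(1)})$ such that a cap of measure $\omega$ contains at most a fraction $\Lambda(\omega+1/\Theta)$ of $P$. For caps of height $t\ge0$ with $I(t)\le b$ this is immediate. Smaller caps lie inside one with $I(t)=b$, and larger ones have $\omega\ge1/2$.

Let $\tau$ be the law of $\chi u$. Here $u$ is uniform in the lifted pool, and $\chi$ is the length of an independent standard Gaussian vector. Each point of $P$ is thus spread along a ray.

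A superlevel set of $L_{y,\sigma}$ meets every sphere about the origin in a cap. Integrating the cap bound over the radius and over the levels in $[0,\Theta]$ gives

$$\int\min(L_{y,\sigma},\Theta)\,d\tau\le2\Lambda\qquad\text{for all }y,\sigma. \tag{9}$$

*Step 2: states.* A *state* is a triple $(w,y,\sigma)$, where $w$ is a function with $0\le w\le L_{y,\sigma}$. Its *mass* is $f=\int w\,d\tau$. Its *profile* is the law of $\xi=(x-y)/\sigma$ under $f^{-1}w\,d\tau$.

A *move* by a small tilt $L_{y',\sigma'}$ replaces the state by

$$\big(w\cdot\min(L_{y',\sigma'}(\xi),e^D),\ \ y+\sigma y',\ \ \sigma\sigma'\big).$$

This is again a state, because $L_{y,\sigma}(x)L_{y',\sigma'}(\xi)=L_{y+\sigma y',\sigma\sigma'}(x)$.

*Cleaning* a state has two parts. First, as long as the profile is not flat, make a move that multiplies the mass by more than $3$. Second, set $w=0$ on the rays of all points already selected, and wherever one of the conditions

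$$\big||\xi|^2-n\big|\le\sqrt{Dn},\qquad|\xi\cdot y|\le\sqrt D\,|y| \tag{10}$$

fails. The *clean profile* is the flat profile from the first part, restricted in this way and not renormalized.

*Step 3: the schedule.* Let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$. Define $s_0=c_1=0$ and

$$s_l=s_{l-1}+c_l+e_l,\qquad c_{l+1}=s_l/|s_l| .$$

These vectors model the running sum of the cluster and its direction. The coordinates $c_{j,l}$ of $c_j$ lie in $[0,1]$ and vanish for $l\ge j$.

We have $|s_1|=1$ and $|s_l|^2=(|s_{l-1}|+1)^2+1$ for $l\ge2$. Induction gives $l\le|s_l|\le l+\frac12\log l$. It follows that $|s_l|-|s_{l-1}|-1\ge1/(2l+\log l)$ for $l\ge2$, so

$$|s_J|\ge J+\tfrac12\log J-C_1 \tag{11}$$

with an absolute constant $C_1$.

Put $h^2=(1-1/J)B$ and $m=\lceil n/h^2\rceil$. Start $J+1$ states at $(1,0,1)$, and start vectors $U_1,\dots,U_J$ at zero. For $l=1,\dots,J$ in turn, perform the following step $m$ times.

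1. Clean the states $l,\dots,J+1$.
2. Apply Lemma 2 with $V=\operatorname{span}(U_1,\dots,U_l)$. Take $\nu_0$ to be the clean profile of state $l$. The other measures are the clean profiles of the states $j>l$, with $\rho_j=h\,c_{j,l}/(\sigma_j\sqrt{mn})$.
3. Select a point of $P$ whose ray contains $y_l+\sigma_la$, and add $a'$ to $U_l$.
4. Move each state $j>l$ by $G_{\rho_j}(\cdot,a')$.

The selected points form the set $C$. They are distinct members of $P$, and $|C|=Jm=O(1/b)$.

*Step 4: cleaning moves are rare.* Let $F=\lceil\log(\Lambda M)\rceil=T^{o(1)}$. We claim that no state makes more than $F$ cleaning moves in total. Run the process until it ends or some state makes its $(F+1)$-st cleaning move. The following estimates hold by induction up to and including that moment.

Each scheduled move changes $\sigma^2$ by a factor $1-O(b^2)$. Each cleaning move changes it by a factor $1+O(\sqrt{D/n})$. Hence

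$$\sigma^2=1+o(\sqrt b), \tag{12}$$

and in particular $\rho_j\le2b$.

Each new $a'$ is orthogonal to the current $U_1,\dots,U_l$ and has $|a'|^2=(1+o(1))n$. So the $U_l$ are orthogonal, with $|U_l|^2\le(1+o(1))mn$. Asymptotic equality holds once block $l$ is finished. The cleaning moves displace a center by at most $2(F+1)\sqrt D=o(h)$. Therefore

$$y_j=h\sum_lc_{j,l}\frac{U_l}{\sqrt{mn}}+o(h),\qquad|y_j|\le(1+o(1))h. \tag{13}$$

On a selected ray with direction $u$, a point satisfying (10) has $\xi\cdot u>\sqrt D$. By (6), the second part of cleaning thus removes only a fraction $O(ne^{-D/5})$ of the mass, and Lemma 2 applies. Together with the scheduled move that follows, this removal multiplies the mass by at least $1-2b$. There are $O(1/b)$ steps, so a state that has made $i$ cleaning moves has

$$f\ge c\,3^i,\qquad c=c(J)>0. \tag{14}$$

For an upper bound on $f$, write

$$\log L_{y,\sigma}(x)=\frac{|y|^2}2+\sigma\,y\cdot\xi+\frac{\sigma^2-1}2(|\xi|^2-n)+\frac n2(\sigma^2-1-\log\sigma^2).$$

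Just after a cleaning, (10), (12) and (13) show that $\log w\le(1-1/J+o(1))B/2$. This also holds at the start. At most $F+2$ moves have occurred since then, and they add at most $(F+2)D=o(B)$ to $\log w$.

Thus $w\le\min(L_{y,\sigma},\Theta)$ at all times, and (9) gives $f\le2\Lambda$. This is incompatible with (14) for $i=F+1$. The claim follows, and the process runs to its end.

*Step 5: the selected points.* Let $\iota:\mathbb R^J\to\mathbb R^n$ be the linear isometry with $\iota e_l=U_l/|U_l|$. By (10), (12) and (13), any point $x$ that survives a cleaning has $|x|^2=n(1+o(\sqrt b))$. A point selected in block $l$ therefore has lift

$$u=\frac{h\,\iota c_l+a'}{\sqrt n}+o(\sqrt b).$$

Since $mh^2/n\to1$, the lifts of $C$ sum to

$$\Sigma=\sqrt m\,\big(\iota s_J+o(1)\big).$$

Clean state $J+1$ once more, this time also discarding the points with $|\xi\cdot\Sigma|>\sqrt D\,|\Sigma|$. Step 4 covers this cleaning as well, and the mass stays bounded below. The center is $y=h(\iota c_{J+1}+o(1))$. Every lift $u'$ whose ray still carries weight therefore satisfies

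$$u'\cdot\Sigma=|s_J|+o(1),\qquad t(u'):=u'\cdot\frac y{|y|}=(1+o(1))\frac h{\sqrt n}. \tag{15}$$

For the corresponding point $x'\in P\setminus C$,

$$\sum_{x\in C}|x-x'|^2\le2ve^b\big(Jm-|s_J|+o(1)\big)\le2v\big(Jm+Jmb-|s_J|+o(1)\big).$$

Now $Jmb=J^2/(J-1)+o(1)\le J+2+o(1)$, so (11) gives (5).

*Step 6: the new pool.* The function $\bar L(t)=\mathbb E\,L_{y,\sigma}(\chi u)$, with $t=u\cdot y/|y|$, is increasing in $t$ and has mean one on the sphere. Hence, for $t\ge0$,

$$\bar L(t)\le1/\omega(t)\le Me^{MI(t)/2}.$$

Since $w\le L_{y,\sigma}$, the sum of $\bar L(t(u'))$ over the surviving points is at least $f|P|$.

By (15), these points have $I(t(u'))=(1-1/J+o(1))b$. Sort them by this value into at most $M$ intervals of length $1/M$. Some class $P'$, with interval $[\ell,\ell+1/M]$, then has

$$|P'|\ge M^{-3}e^{-M\ell/2}|P|.$$

This class lies in a ball of squared radius $ve^{b-\ell}$, and $b-\ell=(1+o(1))b/J$. This proves the Proposition, and with it Theorems 1 and 2. ∎

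***Application to multiple packings.*** Fix $\theta\in(0,\pi/2)$. Let $N_k(M,\theta)$ be the largest number of unit vectors in $\mathbb R^M$ such that every $k$ of them have mean squared distance at least $\sin^2\theta$ from their centroid. These are the average-radius multiple packings of [4–6].

The defining condition reads $v(1-g_k/k)\ge\sin^2\theta$, and it passes to subfamilies. Applying both parts of Theorem 2 with $T$ of order $M$ gives

$$N_k(M,\theta)=(\sin\theta)^{-M}\exp\Big[-(1+o(1))\frac{M\log k}{2k}\Big]$$

for $k=M^{1-o(1)}$ with $k\le M/\log^2M$. In this range the random construction has the optimal correction to the volume bound.

The classical problem uses the enclosing ball instead of the centroid. A *$k$-fold packing* is a family of open unit balls covering no point more than $k$ times. Its density is the mean number of balls covering a point. For fixed $k$, Few [3] bounded the density by $(k/(k+1))^{M/2+o(M)}$, which is also the upper bound recorded in [5,6]. Its exponent is about $M/2k$. A simpler selection process than the one above improves it.

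**Theorem 3.** *Let $\alpha,\eta>0$. For every sufficiently large fixed $k$, the following hold for all large $M$.*

*(a) Among any $N\ge e^{\alpha M}$ points of the unit ball, some $k$ lie in a ball of squared radius $v\,(1-(\pi^2/4-\eta)/k)$.*

*(b) Every $k$-fold packing in $\mathbb R^M$ has density at most $\exp[-(\pi^2/8-\eta)M/k]$.*

As in [7], we apply a bound on pair distances recursively. Ours comes from Sidelnikov's inequality [12]. It states that if $u,u'$ are independent unit vectors with a common law, then each moment $\mathbb E(u\cdot u')^q$, $q\in\mathbb N$, is at least its value for the uniform law.

**Lemma 3.** *Let $\epsilon$ lie in a fixed compact subset of $(0,1/2]$, and let $\ell(t)=I(\epsilon)+I'(\epsilon)(t-\epsilon)$. In any finite family of unit vectors in $\mathbb R^{M+1}$, with $M$ large, there are a member $u$ and a number $t\in[0.6\epsilon,\ \epsilon\log(e/\epsilon)]$ such that at least a fraction $e^{-M\ell(t)/2-o(M)}$ of the members satisfy $u\cdot u'\ge t$.*

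*Proof.* Put $\lambda=\epsilon^2/(1-\epsilon^2)$, and let $q$ be the least odd integer with $q-1\ge\lambda M$. Let $Y$ be the scalar product of two independent random members. Since $\mathbb EY^q\ge0$,

$$2\,\mathbb EY_+^q\ge\mathbb E|Y|^q\ge\mathbb EY^{q+1}\ge\epsilon^{q+1}\omega(\epsilon).$$

Fix $u$ for which the conditional mean of $Y_+^q$ is at least its average. Write this mean as $\int_0^1qt^{q-1}\,\mathbb P(Y\ge t\mid u)\,dt$. By (2), some $t\in(0,1]$ has

$$\mathbb P(Y\ge t\mid u)\ge\exp\Big(-\frac M2\big[I(\epsilon)+2\lambda\log(t/\epsilon)\big]-o(M)\Big).$$

The left side is at most one and $I(\epsilon)\le\lambda$. So $t\ge(e^{-1/2}-o(1))\epsilon\ge0.6\epsilon$.

The bracket is at most $\ell(t)$, because $I'(\epsilon)=2\lambda/\epsilon$. It is also at most $\ell(\epsilon\log(e/\epsilon))$, because $t\le1$. So we may lower $t$ to $\epsilon\log(e/\epsilon)$ if it is larger. ∎

*Proof of Theorem 3.* Fix a positive $C^1$ function $\psi$ on $[0,1]$. Put $\psi_i=\psi(i/k)/k$ and $\Psi(s)=\int_0^s\psi$. Shrink the configuration to a $(b,o(M))$-pool with $b=(\int\psi^2+\eta/4)/k$. Its squared radius is $r_1^2=ve^b$.

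At step $i$, lift the current family and apply Lemma 3 with

$$\epsilon_i=\psi_i+\delta_i/\sqrt k,\qquad\delta_i=\sum_{l<i}(\psi_l-t_l).$$

This yields a point $x_i$, a height $t_i$ and a cost $\ell_i=\ell(t_i)$. Keep the points of the cap other than $x_i$. They lie in a ball of squared radius $r_{i+1}^2=r_i^2(1-t_i^2)$. Each is within squared distance $2r_i^2(1-t_i)$ of $x_i$.

*The heights follow their targets.* We have

$$\epsilon_{i+1}-\epsilon_i=(\psi_i-t_i)/\sqrt k+O(k^{-2}).$$

While $\epsilon_i=O(1/k)$, this increment is $O(k^{-3/2}\log k)$. It is negative if $\epsilon_i\ge2\max\psi/k$, and positive if $\epsilon_i\le2k^{-5/4}$. So $\epsilon_i$ stays in $[k^{-5/4},\,3\max\psi/k]$, and $\delta_i=O(k^{-1/2})$.

*The family is not exhausted.* By convexity of $I$,

$$\ell_i\le I(\psi_i)+I'(\epsilon_i)(t_i-\psi_i)=\psi_i^2-2\epsilon_i(\delta_{i+1}-\delta_i)+O(k^{-3}).$$

Over any initial segment, summation by parts gives $\sum\psi_i(\delta_{i+1}-\delta_i)=O(k^{-3/2})$. Also

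$$-2\sum\delta_i(\delta_{i+1}-\delta_i)\le\sum(\delta_{i+1}-\delta_i)^2=O(k^{-1}\log^2k).$$

For large $k$, all partial sums of the $\ell_i$ are therefore at most $b-\eta/8k$. The process thus produces $x_1,\dots,x_k$.

*The enclosing ball.* Put $p_k=1$ and $p_i=1+\frac{1-t_i}{1+t_i}p_{i+1}$. We claim that $x_i,\dots,x_k$ lie in a ball of squared radius $R_i^2=r_i^2(1-1/p_i)$.

By the minimax theorem, the least such squared radius is the maximum of $\sum_{l<l'}w_lw_{l'}|x_l-x_{l'}|^2$ over probability vectors $w$. Put $d_i=2r_i^2(1-t_i)$, which exceeds $R_{i+1}^2$. By downward induction, with $s=1-w_i$, the maximum is at most

$$\max_s\big[s(1-s)d_i+s^2R_{i+1}^2\big]\le\frac{d_i^2}{4(d_i-R_{i+1}^2)}=R_i^2 .$$

This proves the claim.

Since $(1-t)/(1+t)\le e^{-2t}$ and $\delta_i=O(k^{-1/2})$, we have $p_1\le k(\int e^{-2\Psi}+o_k(1))$. Hence

$$R_1^2\le v\Big(1-\frac{\Gamma(\psi)-\eta/2}k\Big),\qquad\Gamma(\psi)=\Big(\int_0^1e^{-2\Psi}\Big)^{-1}-\int_0^1\psi^2 .$$

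For $\psi(s)=\phi\tan(\phi(1-s))$ with $0<\phi<\pi/2$, direct integration gives $\Gamma=\phi^2+\phi\cot\phi$. This tends to $\pi^2/4$ as $\phi\to\pi/2$. Adding a small constant makes $\psi$ positive, and (a) follows.

For (b), suppose the density exceeds $\varrho=\exp[-(\pi^2/8-\eta)M/k]$. By averaging, some ball of radius $\sqrt2$ contains at least $2^{M/2}\varrho\ge e^{M/4}$ centers. By (a), some $k+1$ of them lie in a ball of squared radius at most

$$\varrho^{-2/M}\Big(1-\frac{\pi^2/4-\eta}{k+1}\Big)<1 .$$

The center of that ball is covered $k+1$ times, a contradiction. ∎

***Conclusions.*** For high thresholds near the critical density, we have solved the limit $\beta\to-\infty$ of the clustering model of [1] to leading order. The minimum of $S_{\max}$ over all configurations agrees asymptotically with its typical value in random data. The spurious clusters of random vectors are, in this regime, forced by geometry.

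Theorem 1 does not cover fixed $\mu$ with $N$ proportional to $M$, and Theorem 2(a) does not cover fixed $k$. For fixed $k$ the error term in (3) is of order $M$, and the cleaning moves could carry a state far from its target. For ordinary $k$-fold packings, a factor of order $\log k$ still separates the exponent in Theorem 3 from that of the random construction. No claim is made about the case $k=1$.

**References**

[1] M. Łuksza, M. Lässig and J. Berg, *Significance analysis and statistical mechanics: an application to clustering*, arXiv:1009.2470 (2010).

[2] N. M. Blachman and L. Few, *Multiple packing of spherical caps*, Mathematika **10**, 84 (1963).

[3] L. Few, *Multiple packing of spheres*, J. London Math. Soc. **39**, 51 (1964).

[4] V. Blinovsky, *Multiple packing of the Euclidean sphere*, IEEE Trans. Inf. Theory **45**, 1334 (1999).

[5] Y. Zhang and S. Vatedka, *Multiple packing: lower and upper bounds*, arXiv:2211.04406.

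[6] Y. Zhang and S. Vatedka, *Multiple packing: lower bounds via infinite constellations*, arXiv:2211.04407.

[7] V. Blinovsky and S. Litsyn, *New asymptotic bounds on the size of multiple packings of the Euclidean sphere*, Discrete Comput. Geom. **46**, 626 (2011).

[8] D. Gamarnik and Q. Li, *Finding a large submatrix of a Gaussian random matrix*, Ann. Statist. **46**, 2511 (2018).

[9] Z. Kelley and R. Meka, *Strong bounds for 3-progressions*, arXiv:2302.05537.

[10] A. Chakrabarti and O. Regev, *An optimal lower bound on the communication complexity of Gap-Hamming-Distance*, SIAM J. Comput. **41**, 1299 (2012).

[11] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[12] V. M. Sidelnikov, *New bounds for densest packing of spheres in n-dimensional Euclidean space*, Math. USSR-Sb. **24**, 147 (1974).
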